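# THE PRICE OF NOT KNOWING THE NOISE IN AGGREGATION OF ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We consider aggregation of $N$ fixed estimators of a mean vector from one observation, when the loss is a norm dominated by the Euclidean norm. Goldenshluger's selection rule has leading constant 3 and a remainder of order $\sqrt{\ln N}$, and it uses no information about the noise. We ask what it costs to improve the constant when the noise law is not known exactly. Let the noise be the sum of white Gaussian noise of known level $\varepsilon>0$ and an independent $\tau$-sub-Gaussian vector of unknown law. For every leading constant $C\in[2,3)$, the minimax remainder, in the worst case over dimensions, norms and families, has exact order $\varepsilon\sqrt{\ln N}+\tau N^{1/4}$. The lower bound covers all estimators and needs only Gaussian noise with unknown covariance. For such noise, the normalized $\ell_1$-loss and $C=2$, the term $N^{1/4}$ is replaced by $N^{1/8}$, up to a factor $(\ln N)^{1/4}$.

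*Key words and phrases.* Aggregation, adaptive data analysis, lower bound, normal means model, oracle inequalities, unknown covariance.

## 1. Introduction

This paper concerns the role that knowledge of the noise plays in aggregation. We observe

$$Y=\mu+\varepsilon W+\xi\in\mathbb R^n, \tag{1}$$

where $\mu$ is unknown, $W$ is standard normal, and $\xi$ is independent of $W$. Write $|\cdot|$ for the Euclidean norm. The numbers $\varepsilon,\tau>0$ are given, and the law of $\xi$ is known only to belong to one of the classes

$$\mathcal G=\{\mathcal N(0,\Sigma):0\preceq\Sigma\preceq\tau^2 I\},\qquad \mathcal S=\{\operatorname{law}(\xi):\mathbb Ee^{\langle u,\xi\rangle}\le e^{\tau^2|u|^2/2}\ \ \forall u\}\supset\mathcal G .$$

The loss is a norm with $\|x\|\le|x|$ for all $x$; we call such norms *admissible*. Examples are the $\ell_p$-norms with $p\ge2$ and the *normalized $\ell_1$-norm* $n^{-1/2}|x|_1$. The latter is the $\mathbb L_1[0,1]$-norm of a step function on $n$ equal bins, written in orthonormal coordinates.

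Given fixed vectors $\mu_1,\dots,\mu_N$, with $N\ge2$ and repetitions allowed, we seek an estimator $\hat\mu(Y)\in\mathbb R^n$ such that

$$\mathbb E\|\hat\mu-\mu\|\le C\min_i\|\mu_i-\mu\|+r .$$

For $C\ge1$ and $\mathcal P\in\{\mathcal G,\mathcal S\}$, the best remainder that can always be guaranteed is

$$r_N(C,\mathcal P):=\sup_{n,\|\cdot\|,(\mu_i)}\ \inf_{\hat\mu}\ \sup_{\mu,\ \operatorname{law}(\xi)\in\mathcal P}\Big\{\mathbb E\|\hat\mu-\mu\|-C\min_i\|\mu_i-\mu\|\Big\},$$

where the norms are admissible. We write $r^{(1)}_N(C,\mathcal P)$ when only the normalized $\ell_1$-norm is allowed.

Goldenshluger (2009), extending work of Yatracos (1985) and Devroye and Lugosi (2001), proposed a selection scheme that applies across models and global risk measures. Its modified version, rule (39)–(40) of that paper, needs neither the level nor the covariance of the noise. In our setting it achieves $C=3$ with a remainder of order $(\varepsilon+\tau)\sqrt{\ln N}$.

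Later work on density estimation in total variation showed that one can do better by leaving the family. Bousquet, Kane and Moran (2019) attained $C=2$, which is optimal by a construction of Chan et al. (2014). They used adaptive data analysis, and their domain-independent sample size grows roughly as $\sqrt N$. Bousquet et al. (2021) made it nearly logarithmic in $N$. Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026) then obtained $C=2$ with the same remainder as for $C=3$. With independent observations, therefore, the improvement from 3 to 2 is free.

The last two procedures use fresh data in each of many rounds. In model (1), independent copies can be manufactured when the noise is Gaussian with known covariance, but this device needs the covariance. So is the constant 3 the price of dispensing with knowledge of the noise? We show that it is. For both classes $\mathcal P$,

$$r_N(C,\mathcal P)\asymp\begin{cases}\infty,&1\le C<2,\\ \varepsilon\sqrt{\ln N}+\tau N^{1/4},&2\le C<3,\\ (\varepsilon+\tau)\sqrt{\ln N},&C\ge3,\end{cases} \tag{2}$$

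with constants depending only on $C$. The first and third lines follow from known arguments; our contribution is the second. The norm in its lower bound is specially constructed. However, a polynomial price also occurs for the normalized $\ell_1$-loss at $C=2$, where for $\mathcal P=\mathcal G$ we identify the exponent as $1/8$.

The exponent $1/4$ also arises in answering adaptively chosen Gaussian queries [Russo and Zou (2015), Wang, Lei and Fienberg (2016)]. The lower bound there uses an adversary who picks a query after seeing earlier answers. In (2) the candidates are fixed, and the statistician sees all of $Y$ and chooses which functionals to examine. A different lower bound is therefore needed.

Section 2 describes our procedure. Section 3 states the results behind (2), and Section 4 treats particular losses. Section 5 contains the proofs. Throughout, $c,c',c_0$ denote positive absolute constants whose values may change.

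## 2. Aggregation scheme

### 2.1. Construction

Let $\Lambda$ be the set of probability vectors in $\mathbb R^N$, and let $\|\cdot\|_*$ be the dual norm. Admissibility implies $|\psi|\le\|\psi\|_*$.

DEFINITION 1. Borel maps $g,\psi_1,\dots,\psi_N:\Lambda\to\mathbb R^n$ form a *balanced system of probes* if, for all $w$ with positive entries,

$$\|\psi_i(w)\|_*\le1,\qquad\langle\psi_i(w),g(w)-\mu_i\rangle=\|g(w)-\mu_i\|,\qquad\sum_iw_i\psi_i(w)=0. \tag{3}$$

These relations give $\sum_iw_i\|g(w)-\mu_i\|\le\max_i\|\mu_i\|$, so $\|g(w)\|\le2\max_i\|\mu_i\|$.

Fix a balanced system, numbers $s\ge\varepsilon$ and $\sigma>0$, an integer $T$, and bounded Borel penalties $\operatorname{pen}_i:\Lambda\to[0,\infty)$. Generate independent standard normal vectors $W_0,\dots,W_T$ and variables $Z_{t,i}$. Split the observation by randomization [cf. Nemirovski (2000)]:

$$Y_t:=Y+\sqrt{s^2-\varepsilon^2}\,W_0+s\sqrt T\Big(W_t-\frac1T\sum_{t'=1}^TW_{t'}\Big),\qquad t=1,\dots,T.$$

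The vectors $U_t:=Y_t-\mu-\xi$ are independent $\mathcal N(0,s^2TI)$ and independent of $\xi$. The unknown component $\xi$ is common to all the copies.

Put $a=s/\sqrt{2\ln N}$ and

$$R(w):=a\sum_iw_i\ln\frac1{w_i}+2\sigma\sum_i\sqrt{w_i}.$$

Starting from $S_0=0\in\mathbb R^N$, define

$$w_t:=\arg\max_{w\in\Lambda}\{\langle w,S_{t-1}\rangle+R(w)\},$$

$$S_{t,i}:=S_{t-1,i}+\frac{\langle\psi_i(w_t),g(w_t)-Y_t\rangle+\operatorname{pen}_i(w_t)}T+\frac{\sigma Z_{t,i}}{\sqrt{T(w_{t,i}+1/N)}}. \tag{4}$$

The maximizer is unique and has positive entries. The aggregate is $\hat\mu_T:=T^{-1}\sum_{t=1}^Tg(w_t)$.

It is convenient to let $T\to\infty$. Averaging $\hat\mu_T$ over the auxiliary variables gives a bounded sequence in $\mathbb L_\infty(\mathbb R^n;\mathbb R^n)$. Let $\hat\mu$ be the weak\* limit of a subsequence. Since $\varepsilon>0$, the observation has a density $p$. The risk of $\hat\mu$ is the supremum of $\int\langle\psi(y),\hat\mu(y)-\mu\rangle p(y)\,dy$ over measurable $\psi$ with $\|\psi(y)\|_*\le1$, so it is weak\* lower semicontinuous. With Jensen's inequality this gives, for every $\mu$ and every law of $\xi$,

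$$\mathbb E\|\hat\mu-\mu\|\le\limsup_{T\to\infty}\mathbb E\|\hat\mu_T-\mu\|. \tag{5}$$

We make no claim of computational efficiency.

The use of multiplicative weights against a weighted median and its subgradients is due to Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026). The square-root term of $R$ comes from the bandit algorithm of Audibert and Bubeck (2009), and Zimmert and Seldin (2020) combined it with the entropy. Here it allows probes of small weight to be heavily blurred by the last term of (4). This limits how much the weights can learn about $\xi$.

### 2.2. Balanced systems of probes

EXAMPLE 1. For any norm, let $g(w)$ minimize $\sum_iw_i\|g-\mu_i\|$. The sum rule for subdifferentials yields vectors $\psi_i(w)$ satisfying (3). The solution set of (3) is compact and has a closed graph in $w$, so a Borel choice exists.

EXAMPLE 2. For the normalized $\ell_1$-norm, treat each coordinate $j$ separately. Order the indices by increasing $\mu_i(j)$, breaking ties by index. Cut $[0,1]$ into consecutive closed intervals $[F_i^-,F_i^+]$ of lengths $w_i$, in this order. Let $g(w)(j)=\mu_i(j)$ for the first interval that contains $1/2$. Let $\sqrt n\,\psi_i(w)(j)$ be the average of $u\mapsto\operatorname{sign}(1/2-u)$ over $[F_i^-,F_i^+]$, or its value at $F_i^-$ if $w_i=0$. Then (3) holds, because $\int_0^1\operatorname{sign}(1/2-u)\,du=0$.

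## 3. Main results

### 3.1. Oracle inequalities

Both upper bounds for our procedure follow from one inequality.

PROPOSITION 1. *Let $\operatorname{law}(\xi)\in\mathcal S$ and $\Pi:=\sup_w\sum_iw_i\operatorname{pen}_i(w)$. For every $\mu$ and $i$,*

$$\begin{aligned}\mathbb E\|\hat\mu_T-\mu\|\le{}&2\|\mu_i-\mu\|+s\sqrt{2\ln N}+4\sigma\sqrt N+\Pi\\&+\max_{t\le T}\mathbb E\big[\langle\psi_i(w_t),\xi\rangle-\operatorname{pen}_i(w_t)\big]+O(T^{-1/2}),\end{aligned}$$

*as $T\to\infty$ with everything else fixed.*

THEOREM 1. *Let the norm be admissible, and take $s=\varepsilon$, $\sigma=\tau N^{-1/4}$ and $\operatorname{pen}_i=0$. For all $\mu\in\mathbb R^n$ and $\operatorname{law}(\xi)\in\mathcal S$,*

$$\mathbb E\|\hat\mu-\mu\|\le2\min_i\|\mu_i-\mu\|+\varepsilon\sqrt{2\ln N}+7\tau N^{1/4}.$$

For comparison, we recall Goldenshluger's argument. For $i<j$ choose $\psi_{ij}$ with $\|\psi_{ij}\|_*\le1$ and $\langle\psi_{ij},\mu_i-\mu_j\rangle=\|\mu_i-\mu_j\|$. Put $\tilde M_i=\max_\psi|\langle\psi,Y-\mu_i\rangle|$, the maximum being over these probes. Then

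$$\|\mu_i-\mu_j\|\le\tilde M_i+\tilde M_j,\qquad\mathbb E\tilde M_i\le\|\mu_i-\mu\|+2(\varepsilon+\tau)\sqrt{\ln N}. \tag{6}$$

Selecting the index with the smallest $\tilde M_i$ gives

$$r_N(3,\mathcal S)\le4(\varepsilon+\tau)\sqrt{\ln N}. \tag{7}$$

### 3.2. Lower bound

One might hope for a gradual passage from Theorem 1 to (7) as $C$ grows. The next theorem excludes this.

THEOREM 2. *For every $C\in[2,3)$ there is $c(C)>0$ such that, for all $N\ge2$ and $\varepsilon,\tau>0$,*

$$r_N(C,\mathcal G)\ge c(C)\big(\varepsilon\sqrt{\ln N}+\tau N^{1/4}\big).$$

*Moreover, $r_N^{(1)}(C,\mathcal G)=\infty$ for $1\le C<2$, and for every $C\ge1$*

$$r^{(1)}_N(C,\mathcal G)\ge c(\varepsilon+\tau)\sqrt{\ln N}. \tag{8}$$

Since $r^{(1)}_N(C,\mathcal G)\le r_N(C,\mathcal G)\le r_N(C,\mathcal S)$, Theorems 1 and 2 together with (7) prove (2). The choice $\varepsilon^2=1-\kappa$, $\tau^2=\kappa$ shows how accurately a covariance matrix must be known.

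COROLLARY 1. *Let $Y\sim\mathcal N(\mu,\Sigma)$, where it is known only that $(1-\kappa)I\preceq\Sigma\preceq I$, with $\kappa\in(0,1)$. For fixed $C\in[2,3)$, the minimax remainder, in the worst case over dimensions, admissible norms and families, has order*

$$\sqrt{\ln N}+\sqrt\kappa\,N^{1/4}.$$

*It has order $\sqrt{\ln N}$ if and only if $\kappa=O(N^{-1/2}\ln N)$.*

REMARK 1. In the proof of Theorem 2 the candidates form several groups. Changing the group of the oracle changes the prior on the mean. The effect of this change on the data is almost cancelled by a change of the noise covariance. The norm is built so that no point is close to the plausible candidates of all groups at once.

## 4. Particular losses

Some losses carry no price. For the Euclidean norm, the rule of Theorem 4 in Goldenshluger (2009) has $C=1$ and does not use the noise law. For the sup-norm, (6) shows that the cubes with centers $\mu_i$ and radii $\tilde M_i$ intersect pairwise. They therefore have a common point, and this point achieves $C=2$ with remainder $2(\varepsilon+\tau)\sqrt{\ln N}$.

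The $\ell_1$-loss, which is the counterpart of total variation, behaves differently.

THEOREM 3. *For all $N\ge2$ and $\varepsilon,\tau>0$,*

$$c\big(\varepsilon\sqrt{\ln N}+\tau N^{1/8}\big)\le r_N^{(1)}(2,\mathcal G)\le c'\big(\varepsilon\sqrt{\ln N}+\tau N^{1/8}(\ln N)^{1/4}\big).$$

The upper bound is attained by the scheme of Section 2 with nonzero penalties.

REMARK 2. The lower bound in Theorem 3 is asserted only for $C=2$, and the upper bound uses that $\xi$ is Gaussian. We do not know whether the factor $(\ln N)^{1/4}$ is necessary.

## 5. Proofs

### 5.1. Proof of Proposition 1

Let $\Phi(S)=\max_{w\in\Lambda}\{\langle w,S\rangle+R(w)\}$. Fix $t$ and write $w=w_t$, $u=w_{t+1}$, $h=S_t-S_{t-1}$. The vector $S_{t-1}+\nabla R(w)$ has equal entries. Consequently,

$$\Phi(S_t)-\Phi(S_{t-1})=\langle w,h\rangle+\langle u-w,h\rangle-a\sum_iu_i\ln\frac{u_i}{w_i}-\sigma\sum_i\frac{(\sqrt{u_i}-\sqrt{w_i})^2}{\sqrt{w_i}}. \tag{9}$$

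By (3), $\mathbb E\langle w,h\rangle\le\Pi/T$. Put

$$G_{t,i}=\langle\psi_i(w),g(w)-\mu-\xi\rangle+\operatorname{pen}_i(w),$$

and split $h=h'+h''$, where

$$h_i'=-\frac{\langle\psi_i(w),U_t\rangle}T,\qquad h''_i=\frac{G_{t,i}}T+\frac{\sigma Z_{t,i}}{\sqrt{T(w_i+1/N)}}.$$

Since $\langle w,h'\rangle=0$, the Gibbs variational inequality gives

$$\langle u-w,h'\rangle-a\sum_iu_i\ln\frac{u_i}{w_i}\le a\ln\sum_iw_ie^{h_i'/a}.$$

Given $w$, each $h_i'$ is centered normal with variance at most $s^2/T$. By Jensen's inequality, the right-hand side has expectation at most $s^2/(2aT)$.

Next put $q_i=\sqrt{u_i}-\sqrt{w_i}$, so that $u_i-w_i=q_i^2+2q_i\sqrt{w_i}$. We claim that

$$(u_i-w_i)h_i''-\frac{\sigma q_i^2}{\sqrt{w_i}}\le\frac{2w_i^{3/2}(h_i'')^2}\sigma+\frac{4|h_i''|^3}{\sigma^2}. \tag{10}$$

If $|h_i''|\le\sigma/2$, the left-hand side is at most $2q_i\sqrt{w_i}h_i''-\sigma q_i^2/(2\sqrt{w_i})$. Maximizing over $q_i$ gives the first term on the right. Otherwise the left-hand side is at most $|h_i''|$, which is bounded by the second term.

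The variables $|G_{t,i}|$ are bounded by $|\xi|$ plus a constant independent of $t$ and $T$. Also $\sum_i\sqrt{w_i}\le\sqrt N$. So the right-hand side of (10), summed over $i$, has expectation at most $2\sigma\sqrt N/T+O(T^{-3/2})$.

Now sum (9) over $t$. Since $\Phi(0)=a\ln N+2\sigma\sqrt N$ and $\Phi(S_T)\ge S_{T,i}$,

$$\frac1T\sum_t\mathbb EG_{t,i}=\mathbb ES_{T,i}\le s\sqrt{2\ln N}+4\sigma\sqrt N+\Pi+O(T^{-1/2}).$$

Finally, (3) gives

$$\begin{aligned}\|g(w_t)-\mu\|&\le\|\mu_i-\mu\|+\langle\psi_i(w_t),g(w_t)-\mu_i\rangle\\&\le2\|\mu_i-\mu\|+G_{t,i}+\langle\psi_i(w_t),\xi\rangle-\operatorname{pen}_i(w_t).\end{aligned}$$

Average over $t$ and take expectations. □

### 5.2. Proof of Theorem 1

For Gaussian $\xi$, bounds of the following type are due to Russo and Zou (2015) and Wang, Lei and Fienberg (2016). To treat sub-Gaussian $\xi$, we combine the information method of the former with the potential argument for the Widrow–Hoff recursion [Cesa-Bianchi, Long and Warmuth (1996)].

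LEMMA 1. *Let $\operatorname{law}(\xi)\in\mathcal S$ and $O_k=\langle\phi_k,\xi\rangle+Z_k$, $k=1,\dots,K$. Here the $Z_k$ are independent standard normal and independent of $\xi$, and $\phi_k$ is a function of $O_1,\dots,O_{k-1}$. Suppose that always $2\tau^2|\phi_k|^2\le1$ and $\sum_k|\phi_k|^2\le B$. Then every function $\psi$ of $O=(O_k)$ with $|\psi|\le1$ satisfies*

$$\mathbb E\langle\psi,\xi\rangle\le2\tau^2\sqrt B.$$

PROOF. Put $\gamma=2\tau^2$, $m_0=0$ and

$$m_k=m_{k-1}+\gamma\phi_k\big(O_k-\langle\phi_k,m_{k-1}\rangle\big),\qquad e_k=\langle\phi_k,\xi-m_{k-1}\rangle.$$

Let $Q$ be the law on $\mathbb R^K$ under which $O_k$, given its predecessors, is $\mathcal N(\langle\phi_k,m_{k-1}\rangle,1)$. The Kullback–Leibler divergence of $\operatorname{law}(\xi,O)$ from $\operatorname{law}(\xi)\otimes Q$ is $D=\frac12\sum_k\mathbb Ee_k^2<\infty$. For any square integrable function $u$ of $O$, the Donsker–Varadhan inequality and the definition of $\mathcal S$ give

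$$\mathbb E\big[\langle u,\xi\rangle-\tau^2|u|^2/2\big]\le D. \tag{11}$$

Let $V_k=2\langle m_k,\xi\rangle-|m_k|^2$. Then

$$V_k-V_{k-1}=2\gamma e_k(e_k+Z_k)-\gamma^2|\phi_k|^2(e_k+Z_k)^2.$$

Taking expectations, using $\gamma|\phi_k|^2\le1$ and summing, we obtain $\mathbb EV_K\ge2\gamma D-\gamma^2B$. On the other hand, (11) with $u=m_K/\tau^2$ gives $\mathbb EV_K\le\gamma D$. Hence $D\le2\tau^2B$. Applying (11) to $u=\lambda\psi$ and optimizing over $\lambda>0$ yields $\mathbb E\langle\psi,\xi\rangle\le\tau\sqrt{2D}\le2\tau^2\sqrt B$. □

To prove the theorem, condition on $U_1,\dots,U_T$. With $\mu$ fixed, the increments (4) can be computed recursively from

$$O_{t,i}=\langle\phi_{t,i},\xi\rangle+Z_{t,i},\qquad\phi_{t,i}=-\frac{\sqrt{w_{t,i}+1/N}}{\sigma\sqrt T}\,\psi_i(w_t).$$

In particular, $w_t$ is a function of the $O_{t',i}$ with $t'<t$. We have $\sum_{t,i}|\phi_{t,i}|^2\le2/\sigma^2$, and $2\tau^2|\phi_{t,i}|^2\le1$ once $T\ge4\tau^2/\sigma^2$. Lemma 1 gives

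$$\mathbb E\langle\psi_i(w_t),\xi\rangle\le2\sqrt2\,\tau^2/\sigma.$$

The theorem follows from Proposition 1 and (5), since $4+2\sqrt2<7$. □

### 5.3. Two lemmas for the lower bounds

The first lemma reduces aggregation to estimation of the oracle. It adapts the device of hiding a signal in rare spikes, used by Chan et al. (2014) and Bousquet, Kane and Moran (2019).

LEMMA 2. *Let $\mu_1,\dots,\mu_N\in\mathbb R^n$ have diameter $\Delta$ in an admissible norm. Let $(J,v,\Sigma)$ be random, with $J\in\{1,\dots,N\}$, $\mathbb E\|v\|<\infty$ and $0\preceq\Sigma\preceq\tau^2I$. Given $(J,v,\Sigma)$, let $X\sim\mathcal N(v,\Sigma)$. Suppose that $\mathbb E\|\hat v-\mu_J\|\ge A$ for every randomized estimator $\hat v$ based on $X$ with $\max_i\|\hat v-\mu_i\|\le3\Delta$. Then*

$$r_N(C,\mathcal G)\ge A-(C-1)\,\mathbb E\|v-\mu_J\|.$$

*If the norm is the normalized $\ell_1$-norm, the same bound holds for $r_N^{(1)}(C,\mathcal G)$.*

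PROOF. Equip $(\mathbb R^n)^M$ with the admissible norm $M^{-1/2}\sum_k\|x_k\|$. It is the normalized $\ell_1$-norm if the original norm is. The map $\iota x=M^{-1/2}(x,\dots,x)$ preserves both this norm and the Euclidean norm.

Take the candidates $\iota\mu_i$ and the noise $\xi=\iota(X-v)$. Let $B_1,\dots,B_M$ be independent Bernoulli variables with mean $\alpha\in(0,1/2)$, independent of everything else. Let the $k$th block of $\mu$ be

$$M^{-1/2}\big[\mu_J+B_k(v-\mu_J)/\alpha\big].$$

This defines a prior on means and on noise laws in $\mathcal G$. Under it,

$$\mathbb E\min_i\|\iota\mu_i-\mu\|\le\mathbb E\|v-\mu_J\|. \tag{12}$$

We have $Y=Y^0+h$, where $Y^0=\iota X+\varepsilon W$ and $h_k=M^{-1/2}(B_k/\alpha-1)(v-\mu_J)$. Fix $k$ and condition on $(J,v,X,B_k)$. Let $h'$ be a conditionally independent copy of $h$. The blocks other than the $k$th are independent and centered, and every block has size $O(M^{-1/2})$. So the $\chi^2$-divergence of the conditional law of $Y$ from that of $Y^0$ is

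$$\mathbb Ee^{\langle h,h'\rangle/\varepsilon^2}-1=e^{O(1/M)}\big(1+O(M^{-2})\big)^{M-1}-1\to0 .$$

By dominated convergence, the total variation distance between the laws of $(J,v,B_k,Y)$ and $(J,v,B_k,Y^0)$ tends to zero. By symmetry it does not depend on $k$.

For an estimator $\hat\mu$, let $\hat v_k$ be $\sqrt M$ times its $k$th block. Put $t_k=\|\hat v_k-\mu_J\|$ and $q=\|v-\mu_J\|/\alpha$. For any $b\ge3\Delta$, the triangle inequality gives

$$\|\hat\mu-\mu\|\ge\frac1M\sum_k\big[B_k(q\wedge b)+(1-2B_k)(t_k\wedge b)\big].$$

The summands are bounded by $b$ in absolute value. Replacing $Y$ by $Y^0$ therefore changes their expectations by $o(1)$, uniformly in $k$ and $\hat\mu$.

After this replacement, $\hat v_k$ is a randomized estimator based on $X$, and $t_k$ is independent of $B_k$. Also $\mathbb E(t_k\wedge b)\ge A$. Indeed, resetting $\hat v_k$ to $\mu_1$ whenever $\|\hat v_k-\mu_1\|>2\Delta$ gives an estimator covered by the hypothesis, with loss at most $t_k\wedge b$. Thus

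$$\mathbb E\|\hat\mu-\mu\|\ge\alpha\,\mathbb E(q\wedge b)+(1-2\alpha)A-o(1).$$

Use (12), and let $M\to\infty$, then $b\to\infty$, then $\alpha\to0$. □

The second lemma provides the cancellation mentioned in Remark 1. The Beta prior is borrowed from fingerprinting arguments in differential privacy [Steinke and Ullman (2017)]. Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

LEMMA 3. *Let $0<\eta\le1/2$ and $0<\gamma\le1/4$. Let $Q=\operatorname{Beta}(\eta^2,\eta-\eta^2)\otimes\mathcal N(0,1)$, and let $Q^*$ have density $x/\eta$ with respect to $Q$. Put*

$$\Gamma(x,\zeta)=\big(x-\gamma x(1-x)\zeta,\ \ \zeta+\gamma\eta(x-\eta)\big).$$

*Then $\mathsf H^2(Q\circ\Gamma^{-1},Q)\le c\gamma^4$ and $\mathsf H^2(Q^*\circ\Gamma^{-1},Q^*)\le c\gamma^2$.*

PROOF. Let $\Omega=(0,1)\times\{|\zeta|<1/(2\gamma)\}$. On $\Omega$, the first component $\Gamma_1$ lies in $(0,1)$, increases strictly in $x$ and decreases in $\zeta$. Along a level line of $\Gamma_2$, the variable $\zeta$ decreases as $x$ increases, so $\Gamma_1$ increases strictly. Hence $\Gamma$ is injective on $\Omega$. Following these lines from $x=0$ to $x=1$ also shows that

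$$\Gamma(\Omega)\supset(0,1)\times\{|\zeta|<1/(2\gamma)-\gamma\}.$$

Let $\rho$ be the density of $Q$, and put $\ell=\ln[(\rho\circ\Gamma)\det D\Gamma/\rho]$ on $\Omega$. Explicitly,

$$\begin{aligned}\ell={}&(\eta^2-1)\ln\big(1-\gamma(1-x)\zeta\big)+(\eta-\eta^2-1)\ln(1+\gamma x\zeta)\\&-\gamma\eta(x-\eta)\zeta-\tfrac12\gamma^2\eta^2(x-\eta)^2+\ln\big(1-\gamma(1-2x)\zeta+\gamma^2\eta x(1-x)\big).\end{aligned}$$

The coefficient of $\gamma\zeta$ in the Taylor expansion is

$$(1-\eta^2)(1-x)+(\eta-\eta^2-1)x-\eta(x-\eta)-(1-2x)=0.$$

Therefore $|\ell|\le c\gamma^2(1+\zeta^2)\le c'$ on $\Omega$. By a change of variables, the Hellinger affinity is at least $\int_\Omega e^{\ell/2}dQ$, and $\int_\Omega e^\ell dQ=Q(\Gamma(\Omega))$. It follows that

$$\mathsf H^2(Q\circ\Gamma^{-1},Q)\le\int_\Omega(1-e^{\ell/2})^2dQ+Q(\Omega^c)+Q(\Gamma(\Omega)^c)\le c\gamma^4.$$

For $Q^*$, the function $\ell$ has the additional term $\ln(1-\gamma(1-x)\zeta)$, which is at most $2\gamma|\zeta|$ in absolute value. The same argument gives the bound $c\gamma^2$. □

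### 5.4. Proof of Theorem 2

For (8), take $n=\lfloor\log_2N\rfloor$ and $\xi\sim\mathcal N(0,\tau^2I)$. Let the candidates be the vertices of $\{\pm\bar\varepsilon\}^n$, where $\bar\varepsilon^2=\varepsilon^2+\tau^2$, and let $\mu$ be uniform on them. Each coordinate has Bayes absolute error at least $c\bar\varepsilon$, so the risk is at least $c\bar\varepsilon\sqrt n$.

For $C<2$, apply Lemma 2 on $\mathbb R$ with candidates $\pm d$, a uniformly chosen sign, $v=0$ and $\Sigma=0$. It gives the bound $(2-C)d$ for every $d>0$.

It remains to prove $r_N(C,\mathcal G)\ge c(C)\tau N^{1/4}$ for $2\le C<3$. By scaling we take $\tau^2=2$. By (8) we may assume that $N$ exceeds any given constant depending on $C$. Fix an integer $k\ge46/(3-C)$ and put

$$\eta=1/k,\qquad m=\lfloor N/k\rfloor,\qquad\gamma=c_0\eta m^{-1/4},$$

where $c_0$ is a small absolute constant.

(1) *The space and the candidates.* Write the points of $\mathbb R^m\times\mathbb R^{km}\times\mathbb R^{km}$ as

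$$[x,y,z]:=(x/\gamma,\ \gamma\eta y,\ z/\gamma),$$

where $y=(y_1,\dots,y_k)$ with $y_l\in\mathbb R^m$. Put $\bar y=\eta\sum_ly_l$. The candidates are $\mu_{l,j}=[0,0,e_{l,j}]$ for $l\le k$, $j\le m$, where $e$ denotes a standard basis vector. We add repetitions if $km<N$.

Let $\mathcal U$ be the set of probability vectors $u\in\mathbb R^m$ with $|u|^2\le2/(\eta m)$. For $u\in\mathcal U$ define the linear functionals

$$F_{l,j,u}[x,y,z]=-x_j+\langle u,\,x-y_l+\bar y\rangle-2z_{l,j}+2\eta\sum_{l',j'}u_{j'}z_{l',j'}.$$

Their Euclidean norms are at most

$$d^{-1}:=5\gamma+\frac{\sqrt{2/(\eta m)}}{\gamma\eta}.$$

By the choice of $\gamma$, we have $d\ge c(C)N^{1/4}$. Define the admissible norm

$$\|f\|:=\max\Big\{d\sup_{l,j,u}|F_{l,j,u}(f)|,\ \delta|f|\Big\}.$$

The vectors $\mu_i-\mu_{i'}$, and the vectors $v-\mu_i$ that appear below, range over a bounded set. We choose $\delta\in(0,1]$ so small that $\delta|f|\le d$ on that set.

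Each functional takes values in $[-2,2\eta]$ at the candidates, so $\Delta\le3d$. Moreover,

$$\sum_{l,j}\eta u_jF_{l,j,u}=0,\qquad F_{l,j,u}(\mu_{l,j})\le-2+2\eta.$$

Consequently, for every point $f$ and every $u\in\mathcal U$,

$$\sum_{l,j}\eta u_j\|f-\mu_{l,j}\|\ge(2-2\eta)d. \tag{13}$$

(2) *The prior.* Draw $J=(l_0,j_0)$ uniformly. Given $J$, let $x_1,\dots,x_m$ be independent. The variable $x_{j_0}$ has the first marginal of $Q^*$, namely $\operatorname{Beta}(1+\eta^2,\eta-\eta^2)$, and the others have the first marginal of $Q$. Put

$$v=[x,y,0],\qquad y_{l_0}=x-\eta\mathbf 1,\qquad y_l=0\quad(l\ne l_0).$$

Then

$$F_{l,j,u}(v-\mu_J)=-x_j+\langle u,x-y_l\rangle+2\cdot1\{(l,j)=J\}+\big(\langle u,\bar y\rangle-2\eta u_{j_0}\big).$$

The last bracket is at most $3\eta$ in absolute value. The term $\langle u,x-y_l\rangle$ lies in $[0,1]$, and it equals $\eta$ when $l=l_0$. So the absolute value of the whole expression is at most $1+3\eta$ if $(l,j)\ne J$, and at most $2-x_{j_0}+4\eta$ if $(l,j)=J$. Since $\mathbb E(1-x_{j_0})\le\eta$,

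$$\mathbb E\|v-\mu_J\|\le(1+5\eta)d. \tag{14}$$

(3) *The noise.* Let $\zeta=(\zeta_{l,j})$ be standard normal and independent of $(J,x)$. Put

$$X=v+\Big(\big(-x_j(1-x_j)\zeta_{l_0,j}\big)_{j\le m},\ \zeta,\ 0\Big).$$

Given $(J,x)$, the noise is centered Gaussian with covariance at most $2I$. Write $X=(\tilde x/\gamma,\tilde\zeta,0)$. Then

$$(\tilde x_j,\tilde\zeta_{l_0,j})=\Gamma(x_j,\zeta_{l_0,j}),\qquad\tilde\zeta_{l,j}=\zeta_{l,j}\quad(l\ne l_0).$$

The squared Hellinger distance is subadditive over products. By Lemma 3, the total variation distance between the laws of $(J,\tilde x,\tilde\zeta)$ and $(J,x,\zeta)$ is therefore at most

$$\sqrt{c(m\gamma^4+\gamma^2)}\le\eta,$$

provided that $c_0$ is small enough.

(4) *Conclusion.* Given $(x,\zeta)$, the probability that $J=(l,j)$ equals $\eta u_j$, where $u=x/\sum_jx_j$. Every $x_j$ has conditional mean at least $\eta$ given $J$. By Chebyshev's inequality, for large $m$ we have $\sum_jx_j\ge\eta m/2$ with probability at least $1-\eta$. On this event $|u|^2\le1/\sum_jx_j$, so $u\in\mathcal U$.

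By (13), any estimator of $\mu_J$ based on $(x,\zeta)$ has risk at least $(1-\eta)(2-2\eta)d$. The estimators in Lemma 2 have loss at most $3\Delta\le9d$. By step (3), the hypothesis of that lemma holds with

$$A=(1-\eta)(2-2\eta)d-9\eta d\ge(2-13\eta)d.$$

Together with (14), this gives

$$r_N(C,\mathcal G)\ge(3-C-23\eta)d\ge(3-C)d/2.\qquad\square$$

### 5.5. Proof of Theorem 3

PROOF OF THE LOWER BOUND. Take $\tau^2=2$. By (8) we may assume $N\ge12$. Let $k\ge2$ be the largest power of two with $2k^2+2k\le N$.

Consider functions of $(l,j,\omega)\in\{1,\dots,k\}\times\{1,\dots,k^2\}\times\{\pm1\}$, with the $\mathbb L_1$-norm and the inner product of the uniform probability measure. In orthonormal coordinates this is a normalized $\ell_1$-space. Let $\theta_r(j)$, $r\le k^2$, be the rows of a Hadamard matrix. The candidates are $L\phi$, where $L$ is large and $\phi$ runs over the functions

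$$\pm\theta_r(j)\quad(r\le k^2),\qquad\pm\omega1\{l\ne l'\}\quad(l'\le k).$$

These functions take values in $\{0,\pm1\}$. Hence, for any $f$,

$$0\le\|f-L\phi\|-\big[L\|\phi\|-\langle f,\phi\rangle+\|f1\{\phi=0\}\|\big]\le2\|(|f|-L)_+\|, \tag{15}$$

where $|f|$ in the last term is the pointwise absolute value.

Draw $l_0$ uniformly and, independently, $x\sim\mathcal N(0,I_{k^2})$. Put

$$v(l,j,\omega)=\beta x_j1\{l\ne l_0\},\qquad\beta=k^{5/4}/\sqrt2.$$

On the subspace of functions not depending on $\omega$, orthonormal coordinates are the values multiplied by $k^{-3/2}$. For fixed $j$, the $k$ coordinates of $v$ form the vector $x_jq_{l_0}$, where $q_l=\beta k^{-3/2}(\mathbf1-e_l)$. Put $q=\beta k^{-3/2}\mathbf1$. The operator norm of $qq^T-q_lq_l^T$ is at most $2|q||q-q_l|=2\beta^2k^{-5/2}=1$. Therefore

$$\Sigma_l:=I+qq^T-q_lq_l^T\quad\text{satisfies}\quad0\preceq\Sigma_l\preceq2I.$$

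Form $X$ by adding independent $\mathcal N(0,\Sigma_{l_0})$ noise for each $j$. Given $l_0$, the blocks of $X$ are independent $\mathcal N(0,I+qq^T)$. Thus $X$ is independent of $l_0$.

The Hadamard coefficients of the function $\operatorname{sign}x_j$ have Euclidean norm 1, hence $\ell_1$-norm at most $k$. So $k^{-1}\operatorname{sign}x$ lies in the convex hull of the $\pm\theta_r$. Given $(l_0,x)$, and independently of the noise, choose $\mu_J=L\phi$ as follows.

- With probability $1/2$, take $\phi=\pm\omega1\{l\ne l_0\}$ with a fair random sign.
- Otherwise, take a random signed Hadamard row with mean $k^{-1}\operatorname{sign}x$.

Then $\mathbb E[\phi\mid l_0,x]=\operatorname{sign}x/(2k)$ and $v1\{\phi=0\}=0$. For a bounded estimator $\hat v$, independence of $X$ and $l_0$ gives $\mathbb E\|\hat v1\{\phi=0\}\|=\mathbb E\|\hat v\|/(2k)$. By (15), as $L\to\infty$ and uniformly in $\hat v$,

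$$\begin{aligned}\mathbb E\|\hat v-\mu_J\|-\mathbb E\|v-\mu_J\|&\ge\frac{\mathbb E\langle v-\hat v,\operatorname{sign}x\rangle+\mathbb E\|\hat v\|}{2k}-o(1)\\&\ge\frac{\mathbb E\|v\|}{2k}-o(1).\end{aligned}$$

Here $\mathbb E\|v\|=\beta(1-1/k)\sqrt{2/\pi}$. Lemma 2 yields $r_N^{(1)}(2,\mathcal G)\ge ck^{1/4}\ge c'N^{1/8}$. Combining this with (8) proves the lower bound. □

PROOF OF THE UPPER BOUND. We use the probes of Example 2, and combine Maurey's sampling argument with chaining.

(1) *Approximation of the probes.* Let $\Lambda_k\subset\Lambda$ consist of the vectors whose entries are multiples of $1/k$, and put $M_k=\operatorname{card}\Lambda_k=\binom{N+k-1}k$. We claim that each $w\in\Lambda$ has an approximant $w^{(k)}\in\Lambda_k$ with

$$\sum_iw_i|\psi_i(w)-\psi_i(w^{(k)})|^2\le ck^{-1/2}. \tag{16}$$

Let $w'$ be the empirical distribution of $k$ independent draws from $w$. Fix a coordinate $j$, and put $\chi_i=\sqrt n\,\psi_i(w)(j)$ and $\chi'_i=\sqrt n\,\psi_i(w')(j)$. Let $\delta$ be the largest displacement of an endpoint $F_i^\pm$ when $w$ is replaced by $w'$. The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\delta>t)\le2e^{-2kt^2}$, gives $\mathbb E\delta\le ck^{-1/2}$.

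If $[F_i^-,F_i^+]$ misses the window $[1/2-\delta,1/2+\delta]$, then $\chi_i=\chi_i'$. The intervals contained in the window have total length at most $2\delta$. At most two other intervals meet it. For each of these, the identity $w_i\chi_i=|F_i^--1/2|-|F_i^+-1/2|$ gives

$$w_i|\chi_i-\chi_i'|\le|w_i\chi_i-w_i'\chi_i'|+|w_i-w_i'|\le4\delta.$$

Thus $\sum_iw_i|\chi_i-\chi_i'|^2\le24\delta$. Averaging over $j$ and $w'$ proves (16). We take $w^{(k)}$ to be the first minimizer of the left-hand side of (16), which is a Borel choice.

(2) *Reduction of the unknown noise.* Let $\xi\sim\mathcal N(0,\Sigma)$, and put

$$\xi':=\mathbb E[\xi\mid Y_1,\dots,Y_T],\qquad\nu:=\tau^2/s.$$

The vector $\xi'$ is centered Gaussian with covariance $\Sigma^2(\Sigma+s^2I)^{-1}\preceq\nu^2I$. The weights are functions of $Y_1,\dots,Y_T$ and of the independent variables $Z_{t,i}$. Hence

$$\mathbb E\langle\psi_i(w_t),\xi\rangle=\mathbb E\langle\psi_i(w_t),\xi'\rangle. \tag{17}$$

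(3) *The penalties.* Let $K\ge n^2$ be a power of two, and let $k$ run over $1,2,4,\dots,K$. Define

$$D_{i,1}=\psi_i(w^{(1)}),\qquad D_{i,k}=\psi_i(w^{(k)})-\psi_i(w^{(k/2)})\quad(k\ge2),\qquad D_{i,\infty}=\psi_i(w)-\psi_i(w^{(K)}).$$

These vectors sum to $\psi_i(w)$. Put $b_k=\nu\sqrt{2\ln(kM_k^2)}$ and

$$\operatorname{pen}_i(w):=\sum_kb_k|D_{i,k}|+\nu n|D_{i,\infty}|^2.$$

For fixed $i$ and $k$, the vector $D_{i,k}$ takes at most $M_k^2$ values, each of length at most 2. For a unit vector $e$ we have $\mathbb E(\langle e,\xi'\rangle-b_k)_+\le\nu\exp\{-b_k^2/(2\nu^2)\}$. Therefore

$$\mathbb E\sup_w\big[\langle D_{i,k},\xi'\rangle-b_k|D_{i,k}|\big]\le2\nu/k.$$

Also $\langle D_{i,\infty},\xi'\rangle-\nu n|D_{i,\infty}|^2\le|\xi'|^2/(4\nu n)$, which has expectation at most $\nu/4$. With (17), this gives

$$\mathbb E\big[\langle\psi_i(w_t),\xi\rangle-\operatorname{pen}_i(w_t)\big]\le5\nu.$$

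By (16), the Cauchy–Schwarz inequality and the bound $k\le M_k$,

$$\Pi\le c\nu\Big(1+\sum_kk^{-1/4}\sqrt{\ln M_k}\Big)\le c'\nu N^{1/4}.$$

In the last step we used $\ln M_k\le k\ln(2eN/k)$ for $k\le N$ and $\ln M_k\le N\ln(2ek/N)$ for $k>N$. Each of the two resulting dyadic sums is at most $cN^{1/4}$.

(4) *Choice of parameters.* Take $\sigma=s/\sqrt N$. Proposition 1 and (5) give leading constant 2 and a remainder of at most

$$c\big(s\sqrt{\ln N}+\tau^2N^{1/4}/s\big).$$

The choice $s=\varepsilon+\tau N^{1/8}(\ln N)^{-1/4}$ completes the proof. □
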